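# On the number of random points needed to verify an $L_p$ ball or a log-concave product distribution in $R^k$ against convex alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uniform points are needed to decide whether an unknown convex domain in $R^k$ is a given $L_p$ ball or is at total variation distance at least $\epsilon$ from it. For large $k$ and $\exp(-k^{1/5})\le\epsilon\le k^{-1/2}$, the answer is
$$\epsilon^{-2}\big(k+k^2(p-1)^2/p^4\big)$$
up to powers of $\log(k/\epsilon)$, uniformly over $1\le p\le\infty$. For the cube, $O(k/\epsilon^2)$ points suffice for every $\epsilon$. More generally, this many points distinguish any product of univariate log-concave distributions from all its convex truncations at distance at least $\epsilon$. Such a bound was known for the Gaussian distribution. The main tool is a dimension-free inequality that bounds the truncated mass by first and second moments when the covariance is nearly unchanged.

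*Keywords and phrases:* convex domain, goodness of fit, log-concave, $L_p$ ball, sample complexity, truncation.

## 1. Introduction

The recovery of a convex region from points scattered in it is a classical problem; see Ripley and Rasson (1977) and the survey of Brunel (2018). In high dimension it is out of reach without further assumptions. Estimating the region takes at least $\exp(c\sqrt k)$ points (Goyal and Rademacher (2009)), and no polynomial number of points determines even its volume (Eldan (2011)).

Tsai and DasGupta (2004) proposed to model a high dimensional domain as a multiple of $B_p=\{x\in R^k:\|x\|_p\le1\}$. With the radius known, they found that a large dimension helps in estimating $p$, and that the cube behaves differently from the other balls. These gains depend on the model being right. We study the cost of checking the proposed ball when all that is known of the true domain is that it is convex.

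For convex bodies $K$ and $L$, put
$$d(K,L)=\max\left\{\frac{\operatorname{vol}(K\setminus L)}{\operatorname{vol}K},\ \frac{\operatorname{vol}(L\setminus K)}{\operatorname{vol}L}\right\}.$$
This is the total variation distance between the two uniform distributions. We observe $n$ independent uniform points from $K$. Let $N(L,\epsilon)$ be the least $n$ for which some test, possibly randomized, separates $K=L$ from all convex $K$ with $d(K,L)\ge\epsilon$, with both error probabilities at most $1/3$.

The closest earlier work is that of De, Nadimpalli and Servedio (2023). They showed that $O(k/\epsilon^2)$ observations distinguish the standard Gaussian distribution from its convex truncations, and that order $k/\epsilon$ are necessary. De, Li, Nadimpalli and Servedio (2024) treated other product distributions, with truncation sets given by polynomials of low degree. Courtade and Fathi (2020) proved a related stability theorem, in Wasserstein distance, for log-concave perturbations of the Gaussian.

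The Gaussian test measures how the mass of $K$ responds to a dilation. For a uniform distribution this response is a boundary integral, and estimating it directly costs $k^2$ points (Section 2). To do better we dilate inside random convex cells, chosen so that the boundary terms average to a statistic of small variance.

There are two main results. Theorem 1 is a moment inequality that gives the linear sample size for every log-concave product distribution. Theorem 2 gives the sample size for every $B_p$, up to logarithms and in the range of $\epsilon$ stated there. It is quadratic in $k$ for fixed $1<p<\infty$, it is linear for $p\le1+k^{-1/2}$ and for $p\ge\sqrt k$, and its order is the same for $p$ and the conjugate exponent. The proofs use the recently established Kannan–Lovász–Simonovits inequality, stated as (F4) below.

## 2. Testing by dilation

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|x|$ for the Euclidean norm and $\|\Sigma\|$ for the operator norm. A distribution is *isotropic* if it has mean $0$ and covariance $I$.

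A *perturbation* of a log-concave distribution $\mu$ is a probability $\nu=f\mu$ with $f$ log-concave. We put $H^2(\nu,\mu)=E_\mu(\sqrt f-1)^2$. For the truncation $\nu=\mu(\cdot\mid K)$ to a convex set, $H^2\ge\mu(K^c)$.

We use the following facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa (1973)). Hence $\lambda\mapsto\rho(\lambda K)$ and $s\mapsto\rho(u>s)$ are log-concave when $\rho$ is log-concave, $K$ is convex and $u$ is concave.

**(F2)** An isotropic log-concave density on $R$ is at most $\min(1,Ce^{-c|t|})$, and is at least $c$ on $[-c,c]$ (see Lovász and Vempala (2007)). Hence, under a log-concave law with mean $b$ and covariance $\Sigma$, every convex set of mass at least $1-c$ contains $b+c\Sigma^{1/2}B_2$.

**(F3)** In a fixed dimension, suppose log-concave laws converge weakly to a nondegenerate limit. Then the limit is log-concave, the densities converge almost everywhere and in $L^1$, and all moments converge (Cule and Samworth (2010)).

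**(F4)** If $\rho$ is log-concave with covariance $\Sigma$, then $E_\rho|u-E_\rho u|^j\le CE_\rho|\Sigma^{1/2}\nabla u|^j$ for $j=1,2$. If $\Sigma=I$ and $u$ is 1-Lipschitz, then $\rho(|u-E_\rho u|>t)\le Ce^{-ct}$. See Bizeul, Klartag and Lehec (2026) for $j=2$, and Milman (2009) for the equivalence of the three forms.

**(F5)** For each $\eta>0$, the sample covariance of $C(\eta)k$ or more log-concave observations lies between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$ with probability at least $0.99$ (Adamczak et al. (2010)).

**(F6)** If a concave function is $O(\eta)$ in absolute value at four separated points $t_1<\dots<t_4$, then it and its slopes are $O(\eta)$ on $[t_2,t_3]$. In particular, let $g$ be log-concave with $E(g-1)^2=v\le c$ under an isotropic log-concave law on $R$. Then $\log g$ and its slopes are at most $C\sqrt v$ in absolute value on $[-c,c]$.

All our tests for a body $L$ reject when a point falls outside $L$. With $n\ge C/\epsilon$ this disposes of the case $\operatorname{vol}(K\setminus L)\ge\epsilon\operatorname{vol}K$. Given that no point falls outside, the sample is uniform on $K\cap L$. So we may assume that $K\subset L$ and $\delta:=\mu(K^c)\ge\epsilon$, where $\mu$ is uniform on $L$. Error probabilities can be reduced to any fixed level by repetition.

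Put the centroid of $L$ at $0$. The volume of the smallest dilate of $L$ containing $X$ is uniformly distributed under $\mu$; Tsai and DasGupta use a pivot of this kind. Define
$$T_0(x)=1-e\,\mathbf 1\{x\in e^{-1/k}L\},\qquad \tau=\mu(e^{1/k}K)-\mu(K).$$
Then $E_\mu T_0=0$ and
$$E_\mu[T_0\mathbf 1_{K^c}]=\tau. \tag{1}$$
The next bound is the dilation argument of De, Nadimpalli and Servedio, with (F4) in place of Gaussian isoperimetry.

**Proposition 1.** *For every convex body, $N(L,\epsilon)\le Ck^2/\epsilon^2$.*

*Proof.* Make $\mu$ isotropic. By (F5), the sample moments detect $K$ unless its covariance is within $1/2$ of $I$ and its mean is within a small constant of $0$. In the remaining case $K\supset cB_2$ by (F2), so $e^{1/k}K\supset K+(c/k)B_2$. Applying (F4) to $\min(1,k\operatorname{dist}(x,K)/c)$ gives $\mu(K)(\delta-\tau)\le Ck\tau$. The bounded statistic $T_0$ therefore has mean $-\tau/\mu(K)\le-c\delta/k$ under the alternative. □

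## 3. Product distributions

Let $\mu=\mu_1\otimes\dots\otimes\mu_k$, where each $\mu_i$ is isotropic and log-concave on $R$. Put
$$\psi_i(t)=t^2-1-t\,E_\mu X_i^3,\qquad T(x)=\sum_i\psi_i(x_i).$$
For a perturbation $\nu$ with mean $b$ and covariance $\Sigma$, let
$$\Phi(\nu)=A|b|^2-E_\nu T,$$
where $A$ is the absolute constant of Lemma 1 below.

**Theorem 1.** *There are absolute constants $\epsilon_*>0$ and $C$ such that every perturbation $\nu$ of $\mu$ with $\|\Sigma-I\|\le\epsilon_*$ satisfies*
$$H^2(\nu,\mu)\le C\,\Phi(\nu).$$

**Remark 1.** For the cube $[-\sqrt3,\sqrt3]^k$ we have $\Phi=(A-1)|b|^2+k-\operatorname{tr}\Sigma$. Some condition on $\Sigma$ is needed, because a thin tube around the main diagonal has nearly uniform marginals and nearly no volume.

We first prove the inequality for bounded $f$, and then remove the bound by induction on $k$. For a function $g$ on a product space, write $g_i=E[g\mid X_i]$, and recall that $\sum_i\operatorname{Var}g_i\le\operatorname{Var}g$.

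### 3.1. Two lemmas

**Lemma 1.** *Let $k=1$. For a suitable absolute constant $A$, every perturbation $\nu=f\mu$ satisfies $\Phi\ge b^2$ and*
$$E_\mu|f-1-bX|+H^2(\nu,\mu)\le C\Phi.$$

*Proof.* **Step 1.** Let $\tilde\mu$ be the exponential tilt of $\mu$ with mean $b$. The function $g=d\nu/d\tilde\mu$ is log-concave, so $\{g\ge1\}$ is an interval, with ends $t_1,t_2$ say. Also $g-1$ is orthogonal to $1$ and $t$. If both ends are finite, integrate $g-1$ against $(t-t_1)(t-t_2)$. This shows that $\nu$ has variance at most that of $\tilde\mu$, with equality only if $\nu=\tilde\mu$. If an end is infinite, an affine test function gives $\nu=\tilde\mu$.

Let $v(b)$ be the variance of $\tilde\mu$ and $c_j$ its cumulants. Then $v(0)=1$ and $v'(0)=E_\mu X^3$. Moreover $v''=(c_4c_2-c_3^2)/c_2^3$ is bounded by (F2). Hence $E_\nu\psi\le Cb^2$, and we take $A=C+1$.

**Step 2.** Since $(\sqrt f-1)^2\le4b^2t^2+2|f-1-bt|$, only the $L^1$ bound remains. It is trivial when $\Phi$ is bounded below. So it suffices to prove it along a subsequence of any sequence of pairs $(\mu,\nu)$ with $\Phi\to0$.

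Along such a sequence $b\to0$ and the variance of $\nu$ tends to $1$. Pass to isotropic limits $\mu_\infty$ and $\nu_\infty$. Near $0$ the functions $f$ have a finite positive limit, so $f\le Ce^{C|t|}$. Thus $\nu_\infty$ is a perturbation of $\mu_\infty$, and the equality case of Step 1 gives $\nu_\infty=\mu_\infty$. Hence $f\to1$ locally uniformly inside the support of $\mu_\infty$.

The roots of $\psi$ converge to two distinct interior points of that support. Let $\alpha+\theta t$ agree with $\log f$ at the roots, so that $\alpha,\theta\to0$. By concavity, $(e^{\alpha+\theta t}-f)\psi\ge0$. Therefore
$$\int|e^{\alpha+\theta t}-f|(1+t^2)\,d\mu\le C\int(e^{\alpha+\theta t}-f)\psi\,d\mu\le C(\theta^2+\Phi).$$
The first inequality uses (F6) near the roots and $1+t^2\le C|\psi|$ elsewhere. The second uses the orthogonality of $\psi$ to $1$ and $t$. Integrating $e^{\alpha+\theta t}-f$ against $1$ and $t$ now gives $|\alpha|+|\theta-b|\le C(\theta^2+\Phi)$. Hence $\theta^2\le C\Phi$, and the bound follows. □

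In any dimension, $\Phi(\nu)$ is the sum of the corresponding quantities for the coordinate marginals. By (F1) and Lemma 1, it is nonnegative and does not increase when coordinates are dropped.

**Lemma 2.** *Let $\rho$ be a product of compactly supported log-concave laws on $R$. Let $g$ be smooth, positive and log-concave, with $E_\rho g=1$. Put $W=\sum_i\operatorname{Var}_\rho g_i$. Then*
$$\mathcal D:=-E_\rho\langle X-E_\rho X,\nabla g\rangle\ge cH^2(g\rho,\rho)-CW.$$

*Proof.* We may take $\rho$ isotropic. Write $\nu=g\rho$, with mean $b$ and covariance $\Sigma$, and put $v_i=\operatorname{Var}g_i$. Then $\mathcal D=\sum\mathcal D_i$, where $\mathcal D_i=-\int tg_i'\rho_i\,dt$.

**Step 1.** We show that $|\mathcal D_i|\le C(1+v_i)$. Let the log-concave function $\phi=g_i^2\rho_i$ have maximum $P$, attained at $t_0$. Since $\phi((t+t_0)/2)\ge\sqrt{P\phi(t)}$ and $\rho_i\le1$,
$$1\le\int\sqrt\phi\le2P^{-1/2}\int\phi=2P^{-1/2}(1+v_i).$$
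Also $|t|\rho_i\le C\rho_i^{3/4}\le C\min(1,P^{3/4}g_i^{-3/2})$. As $g_i$ is unimodal,
$$|\mathcal D_i|\le C\int_0^\infty\min(1,P^{3/4}s^{-3/2})\,ds\le C\sqrt P\le C(1+v_i).$$

**Step 2.** Suppose $v_i\le c$, and put $F_i=-\log g_i$ and
$$D_i=E_\nu\big[(X_i-b_i)(F_i'(X_i)-F_i'(b_i))\big].$$
The integrand is nonnegative and $|b_i|\le\sqrt{v_i}$. Using (F6) on $[-c,c]$, we get $E_\nu|F_i'|\le C\sqrt{v_i}+CD_i$. Hence
$$\mathcal D_i=D_i+b_iE_\nu F_i'\ge D_i/2-Cv_i.$$
Together with Step 1, this gives $\mathcal D\ge-CW$ in all cases, and $\mathcal D\ge D/2-CW$ when $W\le c$, where $D=\sum D_i$. Since $H^2\le2$, it remains to show that $H^2\le C(D+W)$ when $D$ is small.

**Step 3.** Let $\beta\ge0$ be $-\log g$ minus its tangent plane at $b$. Then $\nu=e^{-\beta}\tilde\rho/Z$, where $\tilde\rho$ is an exponential tilt of $\rho$, hence a product. By convexity,
$$D=E_\nu\langle X-b,\nabla\beta\rangle,\qquad \langle x-b,\nabla\beta(x)\rangle\ge\beta(x).$$
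Put $K_s=\{\beta\le s\}$. Then $\nu(K_1)\ge1-D$, so $K_1\supset b+c\Sigma^{1/2}B_2$. For $x\notin K_1$ and $y\in K_1$ we have $\langle x-y,\nabla\beta(x)\rangle\ge0$. Therefore
$$E_\nu\big[|\Sigma^{1/2}\nabla\beta|;\ K_1^c\big]\le CD. \tag{2}$$

Choose $s\in[2,\infty]$ with $\tilde\rho(K_s)=\min(1,2\tilde\rho(K_2))$, and let $\rho'=\tilde\rho(\cdot\mid K_s)$. Since $Z\le2\tilde\rho(K_1)$, we have $\rho'\le C\nu$ on $K_2$. Also $\rho'(K_2)\ge1/2$, and so $\rho'(K_1)\ge1/4$.

By Chebyshev's inequality, each linear function lies within $C$ of its $\nu$-standard deviations of its $\nu$-mean with $\rho'$-probability at least $1/4$. By (F2), the covariance of $\rho'$ is therefore at most $C\Sigma$.

Apply (F4) to $\rho'$ and $u=\min((\beta-1)_+,1)$. This function vanishes on $K_1$, so (2) gives $\rho'(K_2^c)\le CD<1/2$. By the choice of $s$, this forces $\rho'=\tilde\rho$. Thus
$$1-Z\le\tilde\rho(K_2^c)+CE_\nu\beta\le CD.$$

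It follows that $d\nu/d\tilde\rho\le1+CD$, so this density has variance at most $CD$ under $\tilde\rho$. Hence $H^2(\nu,\tilde\rho)$ and $\sum H^2(\nu_i,\tilde\rho_i)$ are at most $CD$. Finally, $H^2(\nu_i,\rho_i)\le v_i$ gives
$$H^2(\tilde\rho,\rho)\le\sum H^2(\tilde\rho_i,\rho_i)\le C(D+W).\qquad\square$$

### 3.2. Bounded perturbations

**Proposition 2.** *If $\nu=f\mu$ is a perturbation with $f\le M$, then $\operatorname{Var}_\mu f\le C(M)\Phi(\nu)$.*

*Proof.* Approximating $-\log f$ by mollified Lipschitz envelopes, we may assume that it is smooth and Lipschitz.

**Step 1: the cells.** Let $s_i$ be the distribution function of $\mu_i$, and put $z_i=\log(s_i/(1-s_i))$. For $X\sim\mu$ let
$$Y_i=z_i(X_i)+U_i,$$
where the $U_i$ are independent and uniform on $[-\ell,\ell]$, and $\ell\ge1$ is chosen below. Given $Y$, the law of $X$ is $\mu$ restricted to a bounded box.

We claim that, for functions $\phi$ of one coordinate,
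$$\operatorname{Var}E[\phi\mid Y_i]\le\varrho\operatorname{Var}\phi,\qquad\varrho=C/\ell. \tag{3}$$
Regard $\phi$ as a centered function of $z=z_i(X_i)$, which has the logistic density $w$. Put $\Gamma(y)=\int_{-\infty}^y\phi w$. The mass of $[y-\ell,y+\ell]$ is at least $cw(y\pm\ell)$. So the left side of (3) is
$$\frac1{2\ell}\int\frac{(\Gamma(y+\ell)-\Gamma(y-\ell))^2}{\int_{y-\ell}^{y+\ell}w}\,dy\le\frac C\ell\int\frac{\Gamma^2}w\,dz=\frac C\ell\int_0^1\frac{\Gamma^2\,ds}{s^2(1-s)^2},$$
and Hardy's inequality gives (3).

Put $m=E[f\mid Y]$ and $W=\sum_i\operatorname{Var}(E[f\mid X_i,Y]\mid Y)$. Let $f=\sum_Sf^S$ be the Hoeffding decomposition. For $\varrho\le1/2$, (3) gives $\operatorname{Var}m\le\varrho\operatorname{Var}f$ and
$$EW\le\sum_S|S|\varrho^{|S|-1}E(f^S)^2\le\sum_i\operatorname{Var}f_i+2\varrho\operatorname{Var}f. \tag{4}$$

**Step 2: a lower bound.** Let $\mathcal D=-E\langle X-E[X\mid Y],\nabla f(X)\rangle$. Lemma 2, applied to $f/m$ in each box, yields
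$$\mathcal D\ge cE(\sqrt f-\sqrt m)^2-CE(W/m).$$
The first expectation is at least $(1-\varrho)\operatorname{Var}f/(4M)$. Since $W\le Mm$, we have $W/m\le2W+M\mathbf 1\{m<1/2\}$. Also $P(m<1/2)\le4\varrho\operatorname{Var}f$, and Lemma 1 gives $\sum\operatorname{Var}f_i\le CM\Phi$. Take $\ell$ to be a large multiple of $M^2$. By (4),
$$\mathcal D\ge(c/M)\operatorname{Var}f-CM\Phi. \tag{5}$$

**Step 3: an upper bound.** We have $\mathcal D=-\sum_i\int v_if_i'\,d\mu_i$, where
$$v_i(t)=t-\frac1{2\ell}\int_{z_i(t)-\ell}^{z_i(t)+\ell}E[X_i\mid Y_i=y]\,dy.$$
Drop the index $i$, and write $\mu$ also for the density. As a function of $s\in(0,1)$ the density is nonnegative and concave. This gives
$$|\mu'/\mu|\le\frac{\mu}{s(1-s)}=z',\qquad \Big|\frac{d\log z'}{dz}\Big|\le2.$$
Hence the interval on which $z$ is within $2\ell$ of $z(t)$ has length at most $C(\ell)/z'(t)$. It follows that $|v|\le C(\ell)/z'$ and $|v'|\le C(\ell)$.

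Thus $\chi=(v\mu)'/\mu$ is bounded by $C(\ell)$, and $|v|\mu\le C(\ell)s(1-s)$, so integration by parts leaves no boundary terms. Since $\int v\,d\mu=0$, the function $\chi$ is orthogonal to $1$ and $t$. By Lemma 1,
$$\mathcal D=\sum_i\int\chi_i\,(f_i-1-b_it)\,d\mu_i\le C(\ell)\Phi.$$
Combine this with (5). □

**Corollary 1.** *For every convex $K$, with $\delta=\mu(K^c)$, we have $E_\mu[T\mathbf 1_{K^c}]\ge c\delta-C\delta^2$.*

*Proof.* We may assume $\delta<1$. For $\nu=\mu(\cdot\mid K)$ the left side equals $(1-\delta)(\Phi-A|b|^2)$. If $\delta\le1/2$, Proposition 2 gives $\Phi\ge c\delta$, and Hölder's inequality gives $|b|^2\le C\delta^{3/2}$. The arithmetic–geometric mean inequality finishes this case. If $\delta>1/2$, use $\Phi\ge0$ and $|b|^2\le\operatorname{Var}f=\delta/(1-\delta)$. □

### 3.3. Arbitrary perturbations

*Proof of Theorem 1.* If $\nu=\sum w_j\nu^{(j)}$ is a mixture of perturbations with means $b^{(j)}$, then
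$$\sum w_j\Phi(\nu^{(j)})=\Phi(\nu)+A\sum w_j|b^{(j)}-b|^2, \tag{6}$$
and every term on the left is nonnegative.

**Step 1.** For any perturbation and any $M\ge1$, put $\eta=E_\mu(f-M)_+$. We show that
$$H^2(\nu,\mu)\le C(M)\big(\Phi(\nu)+(1+\|\Sigma\|)\sqrt\eta\big). \tag{7}$$
We may assume $0<\eta\le1/2$. Both $\min(f,M)$ and $(f-M)_+$ are log-concave. They decompose $\nu$ as $(1-\eta)\nu^{(1)}+\eta\nu^{(2)}$. Hölder's inequality under $\nu$ gives $\eta|b^{(2)}-b|\le C\|\Sigma\|^{1/2}\eta^{3/4}$. So the last sum in (6) is at most $C\|\Sigma\|\sqrt\eta$. Now (7) follows from Proposition 2 applied to $\nu^{(1)}$.

**Step 2.** There is an absolute $h_0>0$ such that
$$\|\Sigma\|\le2\ \text{ and }\ H^2\le h_0\quad\Longrightarrow\quad H^2\le C\Phi. \tag{8}$$
Indeed, write $h=H^2$. For small $h$ we have $\nu(f>1/2)\ge1/2$ and $\nu(f>2)\le Ch$. Log-concavity of $s\mapsto\nu(f>e^s)$ gives $\nu(f>32)\le Ch^3$. By (7) with $M=32$, $h\le C\Phi+Ch^{3/2}$, which proves (8).

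**Step 3.** The theorem is trivial if $\Phi>\epsilon_*$. By (8), it suffices to show that $\Phi\le\epsilon_*$ and $\|\Sigma-I\|\le\epsilon_*$ imply $H^2\le h_0$. We use induction on $k$; Lemma 1 covers $k=1$.

Write $X=(X',X_k)$. The law $\nu'=f'\mu'$ of $X'$ is a perturbation satisfying both hypotheses. So $H^2(\nu',\mu')\le C\epsilon_*$ by induction and (8). If no absolute $\epsilon_*$ completed the induction step, there would be a sequence of pairs $(\mu,\nu)$, in varying dimensions, with
$$\Phi(\nu)\to0,\quad\|\Sigma-I\|\to0,\quad H^2(\nu',\mu')\to0,\quad H^2(\nu,\mu)>h_0. \tag{9}$$
Pass to a subsequence along which $\mu_k$ has a limit $\mu_\infty$. By Lemma 1, the law of $X_k$ under $\nu$ has the same limit.

**Step 4.** Let $J$ be a half-line with $0<\mu_\infty(J)<1$. We claim that $|E_\nu[X'\mid X_k\in J]|\to0$.

Take any unit vectors $\theta$ and put $V=\langle\theta,X'\rangle$. Any subsequential limit of the law of $(X_k,V)$ is isotropic. By (F1) and (F3), it has a density $\mu_\infty(t)q(t,v)$ with $q$ log-concave and $\int q\,dv=1$. By (F1), $t\mapsto\log\int e^{\xi v}q(t,v)\,dv$ is concave.

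Divide by $|\xi|$ and let $\xi\to0$ from each side. In the limit law, $E[V\mid X_k=t]$ is then both concave and convex. It is therefore affine, and by isotropy it is zero. The claim follows from (F3).

**Step 5.** Let $\nu_J=f_J\mu'$ be the law of $X'$ given $X_k\in J$. This is a perturbation of $\mu'$. Apply (6) to the two half-lines $J$ and $J^c$. Step 4 gives $\Phi(\nu_J)\to0$.

Since $f_J\le f'/\nu(X_k\in J)$, the covariance of $\nu_J$ stays bounded, and $E(f_J-M)_+\to0$ for $M=3/\mu_\infty(J)$. By (7), $f_J\to1$ in $L^1(\mu')$. Hence
$$\nu(X_k\in J\mid X')=\nu(X_k\in J)\,f_J/f'\longrightarrow\mu_\infty(J)\quad\text{in probability}.$$
So the conditional law of $X_k$ given $X'$ tends weakly to $\mu_\infty$ in probability. It is log-concave, so by (F3) the convergence holds in total variation. Together with $H^2(\nu',\mu')\to0$, this gives $H^2(\nu,\mu)\to0$, contradicting (9). □

**Corollary 2.** *For $0<\epsilon<1$, $Ck/\epsilon^2$ observations distinguish a given product $\mu$ of univariate log-concave distributions from all perturbations with $H^2(\nu,\mu)\ge\epsilon$. In particular, $N(L,\epsilon)\le Ck/\epsilon^2$ when $L$ is a cube or a simplex.*

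*Proof.* Standardize the coordinates. With $c_1$ small, accept if and only if
$$\|\hat\Sigma-I\|\le\epsilon_*/2,\qquad A|\bar X|^2\le c_1\epsilon,\qquad \bar T\ge-c_1\epsilon.$$
By (F5), alternatives with $\|\Sigma-I\|>\epsilon_*$ are rejected. Otherwise $E|\bar X-b|^2\le2k/n$, so those with $A|b|^2\ge4c_1\epsilon$ are rejected. For the rest, Theorem 1 gives $E_\nu T\le-2c_1\epsilon$, and (F4) gives $\operatorname{Var}_\nu T\le Ck$. Chebyshev's inequality finishes the argument, and the same estimates control the level.

If $X$ is uniform on the standard simplex in $R^{k+1}$ and $S$ is an independent Gamma$(k+1)$ variable, then $SX$ has independent exponential coordinates. Conditioning $X$ on a convex set conditions $SX$ on a convex cone. □

## 4. $L_p$ balls

Put $\kappa=(p-1)/p^2$, with $\kappa=0$ for $p=\infty$, and let
$$Q=\frac{k+\kappa^2k^2}{\epsilon^2}.$$
Let $N_{\rm loc}$ be defined like $N$, but only against alternatives with $\epsilon\le d(K,L)\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant.

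**Theorem 2.** *There are absolute constants $\epsilon_0,k_0,c,C$ such that, for $k\ge k_0$, $1\le p\le\infty$ and $\exp(-k^{1/5})\le\epsilon\le\epsilon_0/8$,*
$$\frac{cQ}{\log^6(k/\epsilon)}\le N_{\rm loc}(B_p,\epsilon)\le CQ\log^{14}(k/\epsilon),$$
*and*
$$N_{\rm loc}(B_p,\epsilon)\le N(B_p,\epsilon)\le CQ\log^{14}(k/\epsilon)+Ck^2.$$
*The term $Ck^2$ can be omitted if $\epsilon\le\max(k^{-1/2},\kappa)$ or if $p=\infty$.*

**Remark 2.** The uniform law on $B_p$ is a radial rescaling of a product law, but the rescaling does not preserve convexity. We make the error small by first revealing part of the observation: the signs when $p$ is near $1$, and the extreme coordinates when $p$ is large. The next two lemmas control how much this information tells us about membership in $K$.

### 4.1. Revealing signs and extreme coordinates

In this subsection $G$ has independent coordinates with a common symmetric log-concave law, which we may take isotropic. The set $K$ is convex, and $\delta=P(G\notin K)$.

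**Lemma 3.** *Let $Y_i=\operatorname{sign}G_i$. For every $\eta>0$ there is $c(\eta)>0$ such that $\delta\le c(\eta)$ implies*
$$E\big[P(G\notin K\mid Y)^2\big]\le\eta\delta.$$

*Proof.* Write $\operatorname{Ent}\gamma=E\gamma\log(\gamma/E\gamma)$. We adapt the tensorization of entropy contraction (see Ahlswede and Gács (1976)) to a restricted class of functions.

**Step 1.** Let $\gamma:R\to[0,1]$ have $1-\gamma$ log-concave and mean $m\le c$. We claim that, for an absolute $a>0$,
$$\operatorname{Ent}E[\gamma\mid Y_1]\le(1-2a)\operatorname{Ent}\gamma. \tag{10}$$
Let $m_\pm$ be the two conditional means, and put $w=E|\gamma-E[\gamma\mid Y_1]|$. The left side of (10) is at most $(m_+-m_-)^2/(4m)$. By Pinsker's inequality, $\operatorname{Ent}\gamma$ exceeds it by at least $cw^2/m$. So it suffices to show that $|m_+-m_-|\le Cw$.

The set $\{\gamma\le1/2\}$ is an interval of mass at least $1-2m$. It therefore contains $[-2s,2s]$ for an absolute $s>0$. On each half of $[-2s,2s]$, the convex function $F=-\log(1-\gamma)$ is within $Cw$ in $L^1$ of the constant $F_\pm=-\log(1-m_\pm)$. Integrate $2F(t)\le F(t-s)+F(t+s)$ over $[0,s]$, and then over $[-s,0]$. This gives $|F_+-F_-|\le Cw$, and proves (10).

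**Step 2.** Put $\delta_i=P(G\notin K\mid Y_1,\dots,Y_i)$ and $\gamma_i(t)=P(G\notin K\mid Y_1,\dots,Y_{i-1},G_i=t)$. By (F1), $1-\gamma_i$ is log-concave. Convexity of entropy and the chain rule give $\sum E\operatorname{Ent}\gamma_i\le\delta\log(1/\delta)$.

Let $\sigma$ be the first $i$ with $\delta_i>\delta^a$, or $k$ if there is none. For small $\delta$, (10) applies up to time $\sigma$ and gives
$$E\,\delta_\sigma\log(\delta_\sigma/\delta)\le(1-2a)\,\delta\log(1/\delta).$$
Since $x\log(x/\delta)\ge-\delta$, for small $\delta$ we get
$$P(\delta_\sigma>\delta^a\mid G\notin K)\le\frac{(1-2a)\log(1/\delta)+1}{(1-a)\log(1/\delta)}\le1-\frac a2.$$

**Step 3.** Revealing one sign at most doubles $\delta_i$, so $\delta_\sigma\le2\delta^a$. Given the signs up to time $\sigma$, the law of $G$ is still a log-concave product. So Step 2 can be repeated from there.

Fix $j$ with $(1-a/2)^j\le\eta/2$. Take $\delta$ so small that its first $j$ iterates under $x\mapsto2x^a$ are below $\eta/2$ and small enough for Step 2. Then $P(\delta_k>\eta/2\mid G\notin K)\le\eta/2$. Hence $E\delta_k^2=\delta E[\delta_k\mid G\notin K]\le\eta\delta$. □

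**Lemma 4.** *Let $I_i=\mathbf 1\{|G_i|>a\}$, where $u=EI_i\le c$. Put $Y_i=G_iI_i$ and $T_2=\sum(I_i-u)$. Then*
$$E\big[P(G\notin K\mid Y)^2\big]\le C(\delta+\sqrt u)\delta+C_2\,E[T_2;\,G\notin K],$$
*where $C_2$ is an absolute constant.*

*Proof.* **Step 1.** Let $g$ be a log-concave function of one coordinate, with mean $1$ and variance $v$. We claim that
$$\operatorname{Cov}(g,I)\le C\sqrt u\,v-c\,\mathbf 1\{\sup g\le2\}\operatorname{Var}E[g\mid Y]. \tag{11}$$
Note that $\operatorname{Var}E[g\mid Y]\le E[(g-g_0)^2I]$, where $g_0=E[g\mid I=0]$. If $v\ge c$, then (11) follows because the covariance is at most $\sqrt{uv}$, and the last expectation is at most $4u$ when $g\le2$.

Suppose $v\le c$. By (F6), $g=e^{\theta t}q$, where $|\theta|\le C\sqrt v$ and $q\le2$ is log-concave with its maximum at $0$. Also $E(q-1)^2\le Cv$. Let $\bar q(t)$ be the mean of $q$ over $[0,a]$ or $[-a,0]$, according to the sign of $t$. Then $|\bar q-1|\le C\sqrt v$. The function $w=(\bar q-q)I$ takes values in $[0,2]$, and
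$$\operatorname{Cov}(q,I)=-(1-u)Ew,\qquad (q-1)^2I\le4w+CvI.$$
The remainder $r=g-q-\theta t$ satisfies $|r|\le(q-1)^2/8+C\theta^2t^2e^{|\theta t|}$. Hence $E|r|\le Cv$ and $E|r|I\le Ew/2+C\sqrt u\,v$. By symmetry $\operatorname{Cov}(t,I)=0$. Thus
$$\operatorname{Cov}(g,I)\le-Ew/4+C\sqrt u\,v.$$
The same estimates give $E[(g-g_0)^2I]\le CEw+C\sqrt u\,v$, and (11) follows.

**Step 2.** Define $\delta_i$ as in Lemma 3. Let $\sigma$ be the first $i\ge0$ with $\delta_i>1/2$, or $k$ if there is none. We split
$$-E[T_2;G\notin K]=\sum_iE[I_i-u;\,G\in K]$$
according to whether $i\le\sigma$.

For $i\le\sigma$, apply (11) to $P(G\in K\mid Y_1,\dots,Y_{i-1},G_i)$ divided by its mean, which is at least $1/2$. The expected variances of these conditional probabilities sum to at most $\delta$. So these terms contribute at most $C\sqrt u\,\delta-c\operatorname{Var}\delta_\sigma$.

For $i>\sigma$, apply (11) to $P(G\in K\mid Y_1,\dots,Y_\sigma,G_i)$ divided by its mean $1-\delta_\sigma$. The variances of these conditional probabilities sum to at most $1-\delta_\sigma$. So these terms contribute at most $C\sqrt u\,P(\sigma<k)\le C\sqrt u\,\delta$.

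The lemma follows because $E\delta_k^2\le4E\delta_\sigma^2$. □

### 4.2. The upper bound

From now on $\Lambda=C_0\log(k/\epsilon)$, with $C_0$ a large absolute constant. An event is *typical* if it fails with probability at most $Ce^{-\Lambda}$.

Proposition 1 handles alternatives with $d\ge\epsilon_0$ using $Ck^2$ points, and $k^2\le Q$ when $\epsilon\le\max(k^{-1/2},\kappa)$. Corollary 2 covers $p=\infty$. So it remains to bound $N_{\rm loc}$ for finite $p$. By Proposition 1 again, we may assume that $k\ge\Lambda^{10}$ and $\kappa\le\Lambda^{-2}$.

Let $X$ be uniform on $B_p$. Let $K\subset B_p$ be convex, and put $\mathcal C=\{X\notin K\}$, with $\delta=P(\mathcal C)\in[\epsilon,\epsilon_0]$. Note that $0\in K$.

**Step 1: rescaling.** Draw an independent Gamma$(1+k/p)$ variable $S$, and put $G=S^{1/p}X$ and $Z=S-\|G\|_p^p$. Then $G_1,\dots,G_k,Z$ are independent, the $G_i$ have density proportional to $e^{-|t|^p}$, and $Z$ is standard exponential (Barthe et al. (2005)).

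Concavity of $\lambda\mapsto\log\mu(\lambda K)$ gives $\mu(e^{r/k}K)-\mu(K)\le4r\tau$ for $1\le r\le k$. Say that a random variable $R$ has *width* $r$ if typically $1\le R/S^{1/p}\le e^{r/k}$. On that event,
$$\{e^{-r/k}X\notin K\}\subset\mathcal C_R:=\{G/R\notin K\}\subset\mathcal C.$$
So $P(\mathcal C\triangle\mathcal C_R)\le4r\tau+Ce^{-\Lambda}$. By Hölder's inequality, any random variable $U$ satisfies
$$E\big[|U|;\,\mathcal C\triangle\mathcal C_R\big]\le C\|U\|_{L^\Lambda}(r\tau+e^{-\Lambda}). \tag{12}$$

The variable $\log S$ is log-concave with variance at most $2/(1+k/p)$. Hence there is a constant $R_0$ of width $r_0=C\Lambda(1+\sqrt{k/p})$.

We shall also use the bound $\|\sum\xi_i\|_{L^\Lambda}\le C\sqrt{\Lambda k}\max\|\xi_i\|_{L^\Lambda}$ for independent centered variables.

**Step 2: a finer rescaling.** We define information $Y$, a radius $R_1$ of width $r_1$, and statistics $T_1,T_2$.

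*Case 1: $p\le2$.* Let $Y$ be the vector of signs. Let $T_1$ be the statistic $T$ of Section 3 for the standardized variables $|G_i|$, and put $T_2=0$.

Let $U_1$ and $U_2$ be the averages of $|G_i|/E|G_1|-1$ and of $p|G_i|^p-1$. Both are typically $O(\Lambda^{3/2}/\sqrt k)$, and then
$$\log\|X\|_1=\text{const}+\log\|X\|_p+U_1-U_2/p+O(U_1^2+U_2^2).$$
Typically $|\log\|X\|_p|\le\Lambda/k$. Since $|t^p-t|\le C\kappa(1+t^3)$ for $t\ge0$, the quantity $k(U_1-U_2/p)$ is a sum of independent centered terms bounded by $C\kappa(1+|G_i|^3)$. Therefore a suitable constant multiple $R_1$ of $\|G\|_1$ has width
$$r_1=C\Lambda^4(1+\kappa\sqrt k).$$
In each orthant $R_1$ is linear in $G$, so there $\{G/R_1\in K\}$ is a convex cone.

*Case 2: $p>2$.* Here $p\ge\Lambda^2/2$. Define $a$ by $a^p=e^{-2\Lambda}$, so that $u=P(|G_1|>a)\le C\Lambda/p\le C/\Lambda$. Let $Y$ consist of $Z$ and the variables $G_iI_i$ of Lemma 4, and let $T_2$ be as in that lemma. By Bernstein's inequality, $\|T_2\|_{L^\Lambda}\le C\Lambda(1+\sqrt{k/p})$.

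Given $Y$, the coordinates with $I_i=0$ have a log-concave product law. Let $T_1$ be the statistic $T$ for this law. Put
$$R_1^p=Z+\sum|G_i|^pI_i+ke^{-2\Lambda}.$$
This is a function of $Y$. It has width $r_1=1$, because $0\le R_1^p-S\le ke^{-2\Lambda}$ and typically $S\ge e^{-\Lambda}$.

**Step 3: the test.** In both cases $T_1$ and $T_2$ are centered, and $\|T_1\|_{L^\Lambda}\le C\Lambda^3\sqrt k$. Put $q_j=P(\mathcal C_{R_j}\mid Y)$. Corollary 1 applies conditionally on $Y$. With (12) for $U=1$, it gives
$$E[T_1;\mathcal C_{R_1}]\ge cEq_1-CEq_1^2\ge c\delta-CEq_0^2-C\big((r_0+r_1)\tau+e^{-\Lambda}\big).$$

Apply Lemma 3 or Lemma 4 to the convex set $R_0K$, noting that $P(\mathcal C_{R_0})\le2\delta$. If $\epsilon_0$ is small and $C_0$ is large, the term $CEq_0^2$ above is at most $c\delta/2+C_3E[T_2;\mathcal C_{R_0}]$, with $C_3$ absolute. Now use (12) to replace both events by $\mathcal C$. The terms involving $e^{-\Lambda}$ are negligible compared with $\epsilon$, and we obtain
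$$E[T_1+C_3T_2;\,\mathcal C]+C_4\Lambda^7(\sqrt k+\kappa k)\,\tau\ge c\delta.$$

By (1), the centered statistic
$$T_*=T_1+C_3T_2+C_4\Lambda^7(\sqrt k+\kappa k)\,T_0$$
satisfies $E[T_*\mid X\in K]\le-c\epsilon$. It does not depend on $K$. Its second moment is at most $C\Lambda^{14}(k+\kappa^2k^2)$ under the null, and at most twice that under the alternative. Chebyshev's inequality, applied to its sample mean, gives $N_{\rm loc}\le C\Lambda^{14}Q$. □

### 4.3. The lower bound

We remove a Poisson number of very small pieces from the body. Constructions of this type are due to Nazarov (2003) and Eldan (2011).

**Lemma 5.** *Let $\mu$ be a probability on $R^k$. Let $\epsilon\le\epsilon_0/8$, $1/k\le s\le1/2$ and $\zeta=c(\epsilon/k)^4$. Suppose that a random nonnegative convex function $F$ satisfies*

*(i) $|EF(x)-1|\le s$ outside a set of $\mu$-measure $\zeta$, and*

*(ii) $E\sqrt{F(x)F(y)}\le\zeta$ outside a set of $\mu\otimes\mu$-measure $\zeta$.*

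*Then at least $c/(\epsilon s)^2$ observations are needed to distinguish $\mu$ from its convex truncations with $\epsilon\le\mu(K^c)\le8\epsilon$.*

*Proof.* Let $(F_j,t_j)$ be a Poisson process whose intensity is the law of $F$ times $4\epsilon\,dt$ on $t>0$. Put
$$K=\{x:F_j(x)\le t_j\text{ for all }j\}.$$
Then $P(x\in K)=e^{-4\epsilon EF(x)}$. The expected number of indices $j$ that exclude both $x$ and $y$ is $4\epsilon E\min(F(x),F(y))$, which (ii) controls. Hence $\mu(K^c)$ has mean in $[1.5\epsilon,7\epsilon]$ and variance at most $C\zeta$. It lies in $[\epsilon,8\epsilon]$ with probability at least $0.99$.

Let $n\le c/(\epsilon s)^2$. Generate a sample from $\mu(\cdot\mid K)$ by keeping the first $n$ points of a $\mu$-sample that fall in $K$. Discard the Poisson points that exclude two or more of the first $2n$ proposals. The decisions to keep these proposals are then independent. Thus, up to total variation $Cn^2\zeta$, each is kept independently with probability $e^{-4\epsilon h(x)}$, where $h=EF$ off the exceptional set in (i) and $h=1$ on it.

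In the independent scheme, $2n$ proposals suffice with probability $1-O(\epsilon)$. The kept points have density $1+O(\epsilon s)$ with respect to $\mu$, so the Kullback–Leibler divergence of $n$ of them is at most $Cn\epsilon^2s^2$. The mixture over $K$ is therefore within $0.1$ of $\mu^{\otimes n}$ in total variation, and no test has both errors at most $1/3$. □

We now prove the lower bound in Theorem 2. In its range, $\Lambda\le Ck^{1/5}$.

*Case 1: $\kappa k\le\Lambda\sqrt k$.* Make $\mu$ isotropic. Let $\xi$ be a standard Gaussian vector, and put
$$F(x)=\exp\big(\sqrt\lambda\,\langle\xi,x\rangle-\lambda k/2\big),\qquad\lambda=16\Lambda/k.$$
Then
$$EF(x)=e^{\lambda(|x|^2-k)/2},\qquad E\sqrt{F(x)F(y)}=\sqrt{EF(x)\,EF(y)}\;e^{-\lambda|x-y|^2/8}.$$
By (F4), typically $\big||x|^2-k\big|\le C\Lambda\sqrt k$ and $|x-y|^2\ge k$. Lemma 5 applies with $s=C\Lambda^2/\sqrt k$. It gives the lower bound
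$$\frac{ck}{\epsilon^2\Lambda^4}, \tag{13}$$
which is at least $cQ/\Lambda^6$ in this case.

*Case 2: $\kappa k>\Lambda\sqrt k$.* Now $1<p<\infty$ and $k/p\ge\Lambda\sqrt k$. Put $w(t)=(k/p)|t|^p$. For independent uniform points $x,y$ of $B_p$, the following are typical:

- $k/p-\Lambda\le\sum w(x_i)\le k/p$ and $\max w(x_i)\le C_5\Lambda$, and likewise for $y$;
- at least $ck/p$ indices satisfy $w(x_i)\ge1$ and $w(y_i)\le1/2$.

The bound on the sum holds because $\|x\|_p^k$ is uniform. The others follow from Chernoff bounds and the representation in Section 4.2, since typically $k/(2p)\le S\le2k/p$, while $P(|G_1|^p\ge2)\ge c/p$ and $P(|G_1|^p\le1/4)\ge c$.

Let $\lambda=\min(1,p-1)/(C_5\Lambda)$. The function $1+\lambda w(t)$ is log-convex on the interval where $\lambda w(t)\le p-1$. Extend its logarithm by tangent lines to obtain a log-convex function $\phi$ on $R$. Take $m=\lceil C\Lambda p/\lambda^2\rceil$ independent uniform indices $i_1,\dots,i_m$, and put
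$$F(x)=\prod_{j=1}^m\frac{\phi(x_{i_j})}{1+\lambda/p}.$$
This function is convex. For typical $x$, we have $1-m\lambda\Lambda/k\le EF(x)\le1$. For typical pairs,
$$E\sqrt{F(x)F(y)}\le\Big(1-\frac1{4k}\sum_i\big(\sqrt{\phi(x_i)}-\sqrt{\phi(y_i)}\big)^2\Big)^m\le e^{-cm\lambda^2/p}\le e^{-\Lambda}.$$
Lemma 5 applies with $s=m\lambda\Lambda/k\le C\Lambda^3/(\kappa k)\le1/2$. It gives the lower bound $c\kappa^2k^2/(\epsilon^2\Lambda^6)\ge cQ/\Lambda^6$. This completes the proof of Theorem 2. □

## 5. Discussion

### 5.1. Optimality of the linear bound

The proof of (13) used only that $\mu$ is log-concave. So, for $k$ and $\epsilon$ as in Theorem 2, Corollary 2 is optimal up to logarithms for each individual product distribution. In the same range, no convex body is easier to verify than the cube by more than a logarithmic factor. Corners slow the estimation of $p$ in the work of Tsai and DasGupta, whereas here flat faces reduce the cost of verification.

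### 5.2. A fitted ball

The tests can be applied to a ball $\hat L$ fitted on an independent sample, for instance by maximum likelihood. Given $\hat L$, the power statements are unchanged. If the model is correct, the level increases by at most $n\,d(K,\hat L)$.

### 5.3. What remains open

When $p<\infty$ and $\epsilon>\max(k^{-1/2},\kappa)$, we have not removed the term $Ck^2$ that guards against distant alternatives. For fixed $1<p<\infty$ this changes only the constant. For $p=1$ and fixed small $\epsilon$, the nearly linear bound is proved only against alternatives within distance $\epsilon_0$. The exact logarithmic factors are also open, and the nonconvex balls with $p<1$ are not covered.

## References

[1] Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, **23**, 535–561.

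[2] Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, **4**, 925–939.

[3] Barthe, F., Guédon, O., Mendelson, S. and Naor, A. (2005). A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Ann. Probab.*, **33**, 480–513.

[4] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[5] Brunel, V.-E. (2018). Methods for estimation of convex sets. *Statist. Sci.*, **33**, 615–632.

[6] Courtade, T. A. and Fathi, M. (2020). Stability of the Bakry–Émery theorem on $R^n$. *J. Funct. Anal.*, **279**.

[7] Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, **4**, 254–270.

[8] De, A., Li, H., Nadimpalli, S. and Servedio, R. A. (2024). Detecting low-degree truncation. *Proc. ACM Symposium on Theory of Computing*.

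[9] De, A., Nadimpalli, S. and Servedio, R. A. (2023). Testing convex truncation. *Proc. ACM–SIAM Symposium on Discrete Algorithms*. Revised version, arXiv:2305.03146.

[10] Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, **46**, 29–47.

[11] Goyal, N. and Rademacher, L. (2009). Learning convex bodies is hard. *Proc. Conference on Learning Theory*.

[12] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, **30**, 307–358.

[13] Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, **177**, 1–43.

[14] Nazarov, F. (2003). On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.*, **1807**, 169–187.

[15] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

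[16] Ripley, B. D. and Rasson, J.-P. (1977). Finding the edge of a Poisson forest. *J. Appl. Probab.*, **14**, 483–491.

[17] Tsai, W.-C. and DasGupta, A. (2004). On the strong consistency, weak limits and practical performance of the ML estimate and Bayesian estimates of a symmetric domain in $R^k$. *IMS Lecture Notes Monogr. Ser.*, **45**, 291–308.
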